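# Stationary Profiles under User Preference Dynamics: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recommender model of Chee et al. (KDD 2024), in which a user's profile drifts towards the content the user consumes. Their main theorem gives a condition under which the map defining the stationary profile is a contraction. We give a short proof, based on a single bound on the relative change of selection probabilities. It yields a Lipschitz constant that depends on neither the catalog size nor the dimension. The published statement omits a restriction on attraction rates that its proof uses. We show that some restriction is necessary, and prove the theorem under a much weaker one. We also deduce that the user profile itself converges.

## 1 Introduction

Recommendations shape what users consume, and consumption shapes what they later prefer. A platform may therefore lead a user to harmful content without ever displaying it. Chee et al. [3] model this effect by combining multinomial-logit (MNL) choices with attraction dynamics, and evaluate a policy by its clicks and its harm at the user's *stationary profile*.

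For this objective to be well defined, the stationary profile must exist and be unique. The main theorem of [3], Thm. 2, guarantees both by showing that a certain map is a contraction. Its proof factors the map through the vector of selection probabilities, expands two Jacobians, and bounds their entries through six separate estimates. For $n$ items in dimension $d$, each Jacobian costs a factor of $\sqrt{nd}$. We ask *whether contraction can be read directly from the form of the model, without computing either Jacobian*. We show that it can:

- We reprove the contraction theorem in a few lines, with a constant free of $n$ and $d$ (Thm. 2). Convergence of the profile dynamics, which [3] leaves open, follows (Cor. 1).
- We correct the theorem's scope. The original proof assumes that harmful items attract at least as strongly as other items. We need far less, but with no restriction at all *the printed statement is false* (Prop. 1).
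- We give brief proofs of the two accompanying theorems of [3], on top-$k$ recommendations and alternating optimization (Thms. 1 and 3). The main proof uses neither.

The simplification comes from measuring changes in *relative* terms. A bound $|\dot\phi|\le r\phi$ is preserved by non-negative sums, however many terms they have, and the rates $r$ add under products and quotients. The selection probabilities are built from exactly these operations.

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 contains the main result, and Section 5 concludes. Proofs are in the appendices, and theorems are numbered as in [3].

## 2 Related Work

**Preference Dynamics.** Lu et al. [6] study steady-state recommendations under attraction. Lankireddy et al. [5] analyze the equilibria of users attracted to the output of a softmax bandit recommender. The closest work is Chee et al. [3], to whom we owe the model, the fixed-point map, and the plan of bounding its derivative and applying Banach's theorem. We know of no proof of their theorem other than the original, and we depart from it in how the derivative is bounded.

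**Logit Fixed Points.** Ramsauer et al. [8] and Wang [9] obtain contraction conditions for softmax feedback maps from the covariance form of the softmax Jacobian. Wang's condition is dimension-free and also gives convergence of the continuous-time dynamics. The map studied here is a renormalized mixture of two-stage choices, so those results do not apply directly. Our counterexample uses the classical $\tanh$ bifurcation of binary logit models [2, 9].

**Relative Sensitivity.** Differentiating an average through the logarithmic derivatives of its weights is the likelihood-ratio method [4]. The stability of normalized exponential weights in relative terms also underlies the exponential mechanism [7]. We borrow both ideas, but need no result from these works.

## 3 Modeling Recommendations and User Choices

All definitions in this section are from [3].

### 3.1 Policies and Selections

The catalog is a set $\Omega\subset\mathbb R^d$ of $n$ item profiles, and $H\subset\Omega$ contains the harmful ones. In each round, a candidate set $C\subseteq\Omega\setminus H$ is drawn from a fixed distribution. A *policy* $\pi$ specifies, for each $C$, the distribution of the recommended set $E\subseteq C$. Given a budget $k\ge1$, valid policies satisfy either $|E|\le k$ (*bounded cardinality*), or include items independently with $\mathbb E[|E|\mid C]\le k$ (*independent sampling*).

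Items have scores $s_v\ge0$, and we write $s_A=\sum_{v\in A}s_v$. The user accepts $E$ with probability $g(s_E)$ and then picks from $E$. Otherwise, the user picks from all of $\Omega$. In both cases, items are picked in proportion to their scores. The probabilities of a click and of harm are thus

$$p_{\mathtt{CLK}}=\mathbb E[g(s_E)],\qquad p_{\mathtt H}=(1-p_{\mathtt{CLK}})\,s_H/s_\Omega. \tag{1}$$

### 3.2 Optimal Policies under Static Preferences

The recommender maximizes $p_{\mathtt{CLK}}-\lambda p_{\mathtt H}$ for some $\lambda\ge0$. The *top-$k$ policy* shows the $k$ best-scoring candidates, or all of them if there are fewer.

**Theorem 1** ([3]). *For fixed scores, non-decreasing $g$, and any $\lambda\ge0$, the top-$k$ policy is optimal under bounded cardinality. For non-decreasing concave $g$, it is optimal under independent sampling as well.*

Appendix A proves this by Jensen's inequality, in place of the pipage rounding [1] used in [3].

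### 3.3 MNL Selection Probabilities

From now on, $s_v=e^{v^\top u}$ for a user profile $u\in\mathbb R^d$, and $g(s)=s/(s+c)$ for a constant $c\ge0$. Item $v$ is then selected with probability

$$p_v(\pi,u)=\sum_E\pi_E\left(\frac{\mathbf 1_{v\in E}\,s_v}{s_E+c}+\frac{c\,s_v}{(s_E+c)\,s_\Omega}\right), \tag{2}$$

where $\pi_E$, the overall probability of recommending $E$, does not depend on $u$. An empty recommendation is always rejected, so for $E=\emptyset$ the parenthesis is $s_v/s_\Omega$, even if $c=0$.

## 4 Contraction Under Dynamic User Profiles

### 4.1 Attraction Dynamics

The user has an inherent profile $u_0\in\mathbb R^d$ with weight $\beta\in[0,1]$. Item $v$ attracts at rate $\alpha_v\in[0,1-\beta]$, equal to $\alpha_{\mathtt H}$ on $H$ and to $\alpha_{\mathtt{NH}}$ elsewhere. The profile evolves by

$$u(t+1)=\sum_{v\in\Omega}p_v(\pi,u(t))\,\big[\beta u_0+\alpha_vv+(1-\alpha_v-\beta)u(t)\big]. \tag{3}$$

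With $\|\cdot\|$ the Euclidean norm, let

$$\delta=\max_{v\in\Omega}\|v\|,\qquad \alpha=\max\{\alpha_{\mathtt H},\alpha_{\mathtt{NH}}\},\qquad \eta=\beta+\min\{\alpha_{\mathtt H},\alpha_{\mathtt{NH}}\}.$$

We assume $\eta>0$, so that we may define

$$F(\pi,u)=\frac{\beta u_0+\sum_v\alpha_v\,p_v(\pi,u)\,v}{\beta+\sum_v\alpha_v\,p_v(\pi,u)}. \tag{4}$$

If $\eta_t\in[\eta,1]$ denotes this denominator at $u(t)$, then Eq. (3) reads

$$u(t+1)=(1-\eta_t)\,u(t)+\eta_t\,F(\pi,u(t)). \tag{5}$$

Hence the stationary profiles are exactly the fixed points of $F(\pi,\cdot)$.

### 4.2 Stationary Profiles

Thm. 2 of [3] asserts that $F(\pi,\cdot)$ is a contraction, uniformly in $\pi$, whenever

$$\delta<\frac16\left(\sqrt{\|u_0\|^2+12\,\frac{\alpha_{\mathtt{NH}}+\beta}{5nd\,\alpha_{\mathtt H}}}-\|u_0\|\right). \tag{6}$$

This condition requires $\alpha_{\mathtt H}>0$ and $\alpha_{\mathtt{NH}}+\beta>0$, so it already implies $\eta>0$. Our main result is the following.

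**Theorem 2.** *For every policy $\pi$, valid or not, and all $u,u'\in\mathbb R^d$,*

$$\|F(\pi,u)-F(\pi,u')\|\le L\,\|u-u'\|,\qquad\text{where}\quad L=\frac{3\alpha}{\alpha+\beta}\,\delta\,(2\delta+\|u_0\|). \tag{7}$$

*In particular, Eq. (6) implies $L<1$ whenever $\alpha_{\mathtt{NH}}\le\frac53nd\,\alpha_{\mathtt H}$.*

The proof is given in Appendix B. Informally, each fraction in Eq. (2) has at most three varying factors, and each factor changes at relative rate at most $\delta$. The weights of the average (4) therefore change at relative rate at most $3\delta$, which limits how fast the average can move.

**Corollary 1.** *If $L<1$, every policy has a unique stationary profile $\bar u(\pi)$, which is the limit of the iterates of $F(\pi,\cdot)$. Moreover, from any $u(0)$, the dynamics (3) satisfy*

$$\|u(t)-\bar u(\pi)\|\le\big(1-\eta(1-L)\big)^t\,\|u(0)-\bar u(\pi)\|.$$

See Appendix C for the proof. The second claim gives a sufficient condition for convergence of the user profile, as asked for in the conclusions of [3].

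**The Restriction on Rates.** The original proof [3, App. E] uses the inequality

$$\frac{\alpha_v}{\beta+\sum_{w}\alpha_wp_w}\le\frac{\alpha_{\mathtt H}}{\alpha_{\mathtt{NH}}+\beta},$$

which fails for every non-harmful $v$ unless $\alpha_{\mathtt{NH}}\le\alpha_{\mathtt H}$. It also bounds the partial derivatives of $c/s_\Omega$ by $\delta$, which is valid when $c\le s_\Omega$ but not in general.

Thm. 2 covers all cases with $\alpha_{\mathtt{NH}}\le\alpha_{\mathtt H}$, relaxes this restriction by a factor of $\frac53nd$, and allows every $c\ge0$. The remaining restriction is necessary up to its constant:

**Proposition 1.** *Let $n\ge3$, $d\ge1$, and $\alpha_{\mathtt{NH}}>15nd\,\alpha_{\mathtt H}>0$. There is an instance with these parameters that satisfies Eq. (6) and in which some policy has three stationary profiles.*

The instance is constructed in Appendix D. For ratios $\alpha_{\mathtt{NH}}/\alpha_{\mathtt H}$ between $\frac53nd$ and $15nd$, we do not determine whether Eq. (6) alone suffices. The bound (7) holds for all ratios.

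### 4.3 Suboptimality of Alternating Optimization

Let $f(\pi)$ be the value of $p_{\mathtt{CLK}}-\lambda p_{\mathtt H}$ at $(\pi,\bar u(\pi))$. Alternating optimization starts from $u_0$ and repeats two steps. It picks the best valid policy for the current profile, held fixed, and then moves to that policy's stationary profile.

**Theorem 3** ([3]). *For every $M>0$, there is an instance in which the output $\pi$ of alternating optimization and an optimal policy $\pi^*$ satisfy $f(\pi^*)-f(\pi)>M$.*

As observed in [3], the reason is that the algorithm's trajectory ignores $\lambda$. Appendix E replaces their approximately symmetric three-dimensional instance with a perturbation of an exactly symmetric one on the line.

## 5 Conclusions

The contraction theorem of Chee et al. follows from one property of MNL choices: selection probabilities change at a bounded relative rate. This property removes the dependence on catalog size and dimension, and the argument applies unchanged when each item has its own attraction rate. Two questions remain. What is the best constant in Eq. (7)? How should a policy be evaluated when it admits several stationary profiles?

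## A Proof of Thm. 1

By Eq. (1), the objective is strictly increasing in $p_{\mathtt{CLK}}$. Condition on $C$ and let $E^*$ be its top-$k$ set. It suffices to show that $\mathbb E[g(s_E)]\le g(s_{E^*})$. Under bounded cardinality, or if $|C|\le k$, this follows from $s_E\le s_{E^*}$.

Otherwise, let $\tau\ge0$ be the $k$-th largest score in $C$. The set $E^*$ maximizes $\sum_{v\in E}(s_v-\tau)$ over all $E\subseteq C$, so $s_E\le s_{E^*}+\tau(|E|-k)$. Hence $\mathbb E[s_E]\le s_{E^*}$. Jensen's inequality and monotonicity give $\mathbb E[g(s_E)]\le g(\mathbb E[s_E])\le g(s_{E^*})$. ∎

## B Proof of Thm. 2

Fix $\pi$, move the profile along a line at unit speed, and denote derivatives by a dot.

Since $|\dot s_v|\le\delta s_v$ for every $v$, each of $s_v$, $s_E+c$, and $s_\Omega$ has logarithmic derivative in $[-\delta,\delta]$. Every term of Eq. (2) is a non-negative constant times at most three of these quantities or their reciprocals. Summing over the terms gives

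$$|\dot p_v|\le3\delta\,p_v. \tag{8}$$

Eq. (4) says that $\beta(u_0-F)+\sum_v\alpha_vp_v(v-F)=0$. Differentiating this identity, and writing $a=\sum_v\alpha_vp_v\le\alpha$, we get

$$(a+\beta)\,\dot F=\sum_v\alpha_v\,\dot p_v\,(v-F).$$

As $F$ is a convex combination of $u_0$ and the items, $\|v-F\|\le2\delta+\|u_0\|$. By Eq. (8),

$$\|\dot F\|\le\frac{a}{a+\beta}\cdot3\delta\,(2\delta+\|u_0\|)\le L.$$

Integrating along the segment from $u$ to $u'$ proves Eq. (7).

For the last claim, isolating the square root and squaring shows that Eq. (6) is equivalent to

$$\frac{5nd\,\alpha_{\mathtt H}}{\alpha_{\mathtt{NH}}+\beta}\,\delta\,(3\delta+\|u_0\|)<1. \tag{9}$$

If $\alpha_{\mathtt{NH}}\le\frac53nd\,\alpha_{\mathtt H}$, then $3\alpha\le5nd\,\alpha_{\mathtt H}$. Since also $\alpha\ge\alpha_{\mathtt{NH}}$, the constant $L$ is at most the left side of Eq. (9). ∎

## C Proof of Cor. 1

Banach's fixed-point theorem states that a contraction of $\mathbb R^d$ has exactly one fixed point, and that its iterates converge to it from any start. This gives the first claim. By Eqs. (5) and (7),

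$$\|u(t+1)-\bar u(\pi)\|\le(1-\eta_t+\eta_tL)\,\|u(t)-\bar u(\pi)\|,$$

and the second claim follows from $\eta_t\ge\eta$. ∎

## D Proof of Prop. 1

Let $\theta=\alpha_{\mathtt{NH}}/(\alpha_{\mathtt{NH}}+\beta)$, and choose $\delta>0$ with

$$1<\theta\delta^2<\frac{\alpha_{\mathtt{NH}}}{15nd\,\alpha_{\mathtt H}}.$$

Set $u_0=0$ and $c=0$. For a unit vector $z$, take two non-harmful items $\pm\delta z$ and any $n-2$ harmful items of smaller norm. The upper bound on $\theta\delta^2$ is exactly Eq. (9), so Eq. (6) holds.

If both non-harmful items are always recommended, then

$$F(\pi,u)=\theta\delta\tanh(\delta z^\top u)\,z.$$

The function $x\mapsto\theta\delta\tanh(\delta x)$ is odd and bounded, and has slope $\theta\delta^2>1$ at $0$. It therefore has fixed points $0$ and $\pm x^*$ for some $x^*>0$. Thus $0$ and $\pm x^*z$ are all stationary. ∎

For example, take $\Omega=\{-2,0,2\}$, $H=\{0\}$, $\alpha_{\mathtt{NH}}=\beta=\frac12$, and $\alpha_{\mathtt H}=\frac1{200}$. Eq. (6) reads $2<\sqrt{160}/6$, which is true, yet $F(\pi,u)=\tanh(2u)$. The slope at $0$ is continuous in $c$, so contraction also fails for small $c>0$.

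## E Proof of Thm. 3

Work under bounded cardinality, with $d=k=c=1$, $\alpha_{\mathtt H}=\alpha_{\mathtt{NH}}=\beta=\frac12$, and $\delta=\frac1{10}$. Let $\Omega=\{\pm\delta,\pm\delta/2\}$ and $H=\{\delta/2\}$, let the candidate set always be $\{\pm\delta\}$, and let $u_0=\varepsilon\in[0,\frac12]$. Write $\pi^\pm$ for the policy that always recommends $\pm\delta$.

By Thm. 2, $L<\frac12$. If $x$ and $y$ are fixed points of $\frac12$-Lipschitz maps $G$ and $\tilde G$, respectively, then $|x-y|\le2|G(x)-\tilde G(x)|$. Hence $\bar u$ is continuous in $(\pi,\varepsilon)$, and an optimal policy $\pi^*$ exists by compactness.

We have $F(\pi^+,0)=\varepsilon/2+\delta/4>0$, and $F(\pi^+,u)-u$ is decreasing in $u$. Thus $\bar u(\pi^+)>0$. At any positive profile, $\pi^+$ is the unique maximizer of $p_{\mathtt{CLK}}$, and hence of the static objective. So, for $\varepsilon>0$, alternating optimization returns $\pi^+$ whatever the value of $\lambda$.

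Let $\Delta=p_{\mathtt H}(\pi^+,\bar u(\pi^+))-p_{\mathtt H}(\pi^-,\bar u(\pi^-))$. At $\varepsilon=0$, symmetry gives $\bar u(\pi^-)=-\bar u(\pi^+)$. The two policies then have the same $p_{\mathtt{CLK}}<1$ and the same $s_\Omega$ at stationarity, while $s_H=e^{\delta\bar u/2}$ is larger under $\pi^+$. By Eq. (1), $\Delta>0$.

By continuity, we can fix $\varepsilon>0$ for which $\Delta>0$ still holds. Then

$$f(\pi^*)-f(\pi^+)\ge f(\pi^-)-f(\pi^+)\ge\lambda\Delta-1,$$

which exceeds $M$ for large $\lambda$. ∎
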